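# Removing full-covariance shift exactly by batch norm adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-estimating batch normalization (BN) statistics on corrupted data corrects one mean and one variance per channel. Corruptions such as blur also change the correlations between channels, which no BN layer measures. We ask which of these shifts a network with fixed weights can nevertheless remove exactly. We construct linear BN networks that whiten every nondegenerate distribution on $\mathbb R^d$ with zero error. They need $O(d^2)$ units, which is optimal. Alternatively, $O(\log d)$ layers suffice at polynomial width and $O(\log\log d)$ layers at unrestricted width, while constant depth at polynomial width is impossible. We then characterize all corrections that linear BN networks can perform: they correspond to Hilbert's constructions with ruler and gauge. In particular, one network undoes every unknown triangular corruption with positive diagonal. In contrast, for $d\ge3$, no network computes symmetric whitening, CORAL or the Gaussian optimal transport map exactly, even with ReLUs.

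## 1 Introduction

A vision model often meets the same corruption many times after deployment. A moving camera blurs every frame, and a new sensor mixes the colors of every image in the same way. Schneider et al. [1] exploit this by recomputing the statistics of batch normalization [BN; 2] on unlabeled corrupted images, following earlier work in domain adaptation [3]. They obtain large gains on ImageNet-C.

Their explanation is that normalization removes shifts confined to first and second moments [1, Eq. 2]. However, BN sees only the diagonal of a covariance matrix, and they name the off-diagonal entries as a simplification in their analysis [1, App. A]. Methods that correct correlations usually estimate the full matrix and factorize it [4–6].

A deep network normalizes many times, and later layers see mixtures of earlier channels. For two channels this already closes the gap. After standardization, their sum and difference are uncorrelated, so two BN layers whiten any nondegenerate pair. This familiar trick does not extend directly to three channels, because decorrelating one pair disturbs the others. Existing guarantees for BN networks with data-independent weights reach whiteness approximately or at infinite depth [7, 8].

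We ask what finitely many BN layers can remove exactly when the weights are chosen before the shift is known. We make the following contributions:

- We construct fixed networks whose BN adaptation performs exact Cholesky whitening in every dimension, for every condition number.
- We characterize the families of affine corruptions that linear BN networks can remove.
- We show that the optimal transport map behind the Wasserstein distance of [1] is not computable by BN adaptation for $d\ge 3$.
- We prove lower bounds on size and depth, and determine the effect of the source prior used in [1].

## 2 Describing what adaptation can compute

Let $d\ge2$, and let $\mathbb S_+$ denote the positive definite $d\times d$ matrices. The input $x$ has mean $\mu$ and covariance $\Sigma\in\mathbb S_+$. Its law may be a population or the empirical distribution of a batch. We write $\Sigma=CC^\top$, where the Cholesky factor $C=C(\Sigma)$ is lower triangular with positive diagonal. Subscripts $s$ and $t$ indicate source and target.

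A *linear BN network* of depth $L$ has fixed weights $W_1,\dots,W_{L+1}$ and computes

$$h^0=x,\qquad h^\ell=\mathrm{BN}(W_\ell h^{\ell-1}),\qquad \mathrm{BN}(z)_i=\frac{z_i-\mathbb E z_i}{\sqrt{\mathbb V z_i}}.$$

Its output is $W_{L+1}h^L$. The coordinates of $h^1,\dots,h^L$ are its *units*. Biases and affine BN parameters can be absorbed into this form, up to an output bias. If spatial positions count as samples, the $W_\ell$ are $1\times1$ convolutions.

The network is *regular* on $U\subseteq\mathbb S_+$ if no BN input has zero variance for $\Sigma\in U$. Its output is then $T(\Sigma)(x-\mu)$ for a matrix function $T$. It *whitens* if $T$ is $d\times d$ and $T\Sigma T^\top=I$.

This is the case $N=0$ of the rule in [1, Eq. 3]. In general, that rule uses $n$ target samples and normalizes each channel with

$$\bar\mu=(1-\lambda)\mu_s+\lambda\mu_t,\qquad \bar\sigma^2=(1-\lambda)\sigma_s^2+\lambda\sigma_t^2,\qquad \lambda=\frac n{N+n}.\tag{1}$$

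We return to $N>0$ in Section 5.

## 3 Batch normalization as a ruler and gauge

Identify the channel $v^\top(x-\mu)$ with $v\in\mathbb R^d$, so that the input channels $x_1,\dots,x_d$ form the standard basis. Put $\langle u,v\rangle=u^\top\Sigma v$ and $|v|^2=\langle v,v\rangle$. Then BN is the map

$$\nu(v)=v/|v|.$$

The network can thus form fixed linear combinations and mark off unit length in a geometry it does not know. Hilbert studied constructions with a ruler and a gauge, a tool that marks off a fixed length. The coordinates obtainable with them are generated by arithmetic and $r\mapsto\sqrt{1+r^2}$ [9, Ch. VII].

**Definition 1 (Ruler-and-gauge functions).** A real function on $U$ is *ruler-and-gauge* if it is obtained from real constants and the entries of $C/C_{11}$ by finitely many additions, multiplications, divisions by functions with no zero on $U$, and applications of $r\mapsto\sqrt{1+r^2}$.

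We divide by $C_{11}$ because the first BN layer erases the scale of the input. A BN network appears weaker than Hilbert's tools, since it cannot intersect lines or otherwise choose coefficients from the data. We show that it can recover all these operations.

## 4 Results

**Finitely many BN layers whiten every covariance.**

**Theorem 1 (Exact whitening).** *There are linear BN networks, regular on all of $\mathbb S_+$, with $T(\Sigma)=C(\Sigma)^{-1}$ and with any one of the following sizes:*

- *(a) depth $5d-4$ and width $O(d)$;*
- *(b) depth $O(\log d)$ and width $d^{O(1)}$;*
- *(c) depth $O(\log\log d)$ and finite width.*

*Proof:* See §A.3 and §A.5.

Append the fixed map $z\mapsto C(\Sigma_s)z+\mu_s$. With source statistics the resulting module is the identity, so it can be inserted into a trained model without changing any prediction. With target statistics it restores the source mean and the entire source covariance.

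If $A$ is lower triangular with positive diagonal, then $C(A\Sigma A^\top)=AC(\Sigma)$. With population statistics, the module therefore maps each corrupted input $Ax+b$ back to $x$, without knowing $A$ or $b$. On a finite batch with nonsingular covariance, it returns the same outputs as on the uncorrupted batch. Examples include spatially varying contrast and one-sided horizontal motion blur with positive weight on the current pixel.

**Ruler and gauge describe all possible corrections.**

**Theorem 2 (Characterization).** *Let $U\subseteq\mathbb S_+$ be any set, and let $v:U\to\mathbb R^d$ satisfy $v^\top\Sigma v=1$. Some linear BN network that is regular on $U$ outputs $v(\Sigma)^\top(x-\mu)$ for all $\Sigma\in U$ if and only if the entries of $C_{11}v$ are ruler-and-gauge.*

Let $\mathcal A$ be a family of invertible matrices and $U=\{A\Sigma_sA^\top:A\in\mathcal A\}$. A network *removes* $\mathcal A$ if it is regular on $U$ and $T(A\Sigma_sA^\top)=A^{-1}$ for all $A\in\mathcal A$.

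**Corollary (Removable corruptions).** *Some linear BN network removes $\mathcal A$ if and only if $A\in\mathcal A$ is determined by $\Sigma=A\Sigma_sA^\top$ and the entries of $A/C_{11}$ are ruler-and-gauge on $U$.*

*Proof of both statements:* See §A.4.

Theorem 2 also applies to noise. Under additive noise that has unknown covariance and is uncorrelated with the signal, the best linear denoiser is the Wiener filter $\Sigma_s\Sigma_t^{-1}$. Its rows are rational in $C$, and normalizing them is a ruler-and-gauge operation by Eq. (2) below. One fixed network therefore computes the standardized Wiener estimate of every pixel, for all noise covariances.

**Optimal transport is out of reach from dimension three onwards.**

**Theorem 3 (No exact symmetric whitening).** *Let $n>d\ge3$. No fixed finite computation using real constants, arithmetic, square roots and maxima maps every batch in a nonempty open subset of $(\mathbb R^d)^n$ to $\big(\Sigma^{-1/2}(x^{(i)}-\mu)\big)_{i\le n}$, where $\mu,\Sigma$ are the batch statistics.*

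*Proof:* See §B.1.

This covers feedforward networks with ReLUs, max pooling, skip connections, group normalization, and BN with any $N$ and any stabilizing constant. It also excludes the CORAL matrix $\Sigma_s^{1/2}\Sigma_t^{-1/2}$ [4] and the Gaussian optimal transport matrix

$$T_{\rm OT}=\Sigma_s^{1/2}\big(\Sigma_s^{1/2}\Sigma_t\Sigma_s^{1/2}\big)^{-1/2}\Sigma_s^{1/2},$$

because both are symmetric whitening composed with fixed invertible maps.

A corruption $A\in\mathbb S_+$ is determined by the target covariance, since $A^{-1}=T_{\rm OT}$. The symmetric family has the same dimension as the triangular one and is equally identifiable, but no linear BN network removes it. The threshold $d=3$ is sharp. For $d=2$, the matrix $\Sigma^{-1/2}$ is a positive multiple of $(\Sigma+C_{11}C_{22}I)^{-1}$, and Theorem 2 applies.

## 5 Analysis of size, depth and the source prior

**Quadratic size is necessary, and polynomial size requires growing depth.**

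**Theorem 4 (Lower bounds).** *A linear BN network that is regular and whitens on $\mathbb S_+$ has at least $d(d+1)/2$ units. Any family of such networks with $d^{O(1)}$ units has depth $\Omega(\log\log\log d)$.*

*Proof:* See §B.2.

The first bound is the parameter count of Draxler et al. [10], and Theorem 1(a) attains it up to a constant. The second follows by reduction to the circuit lower bound of Limaye, Srinivasan and Tavenas [11].

**A source prior prevents exactness, but repetition removes its effect geometrically.**

**Proposition 5 (Partial adaptation).** *Use rule (1) with $0<\lambda<1$ and positive source variances.*

- *(i) No linear BN network has output covariance $I$ on a nonempty open set of input covariances.*
- *(ii) Repeat each BN layer of a network from Theorem 1 $m$ times in succession, and record source statistics by running it on the source distribution. The output then differs from $C^{-1}(x-\mu)$ by $O((1-\lambda)^m)$, uniformly on compact sets of $(x,\mu,\Sigma)$.*

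*Proof:* See §B.3.

## 6 Related Work

Daneshmand et al. [7] show that random linear BN networks orthogonalize a batch up to an error depending on the width. The strongest comparable guarantee we know is that of Meterez et al. [8]. For Haar orthogonal weights of width $d$, they bound the expected isometry gap by $\phi_0\exp\big(-L/O(d^2(1+d\phi_0))\big)$, where $\phi_0$ is the gap of the input. Draxler et al. [10] prove that Gaussianization with random rotations needs at least $(d+1)/2$ layers to represent a Gaussian exactly. These works concern random weights. Our weights are designed but equally independent of the data, and give zero error at a depth independent of the input.

Duong et al. [12] are closest in purpose. They obtain symmetric whitening from marginal variances and fixed weights, at the equilibrium of a recurrent network whose gains follow gradient ascent. Theorem 1 shows that whitening needs neither recurrence nor optimization. Theorem 3 shows that their particular whitening map has no finite BN implementation.

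Explicit whitening layers [5, 6] estimate and factorize a covariance matrix. By Theorem 1, an unregularized Cholesky whitening layer is a finite stack of ordinary BN layers and $1\times1$ convolutions. Other expressivity results concern tuning affine normalization parameters [13] or using layer normalization as a nonlinearity [14].

Our algebraic operations come from Hilbert [9]. Computing by adding and doubling angles is in the spirit of Kempe's linkages [15]. The obstruction in Theorem 3 is the classical degree argument against straightedge-and-compass constructions.

## 7 Discussion and Conclusion

Per-channel statistics do not restrict a deep network to per-channel corrections. With suitable fixed weights, re-estimating them restores any nondegenerate covariance and inverts large families of corruptions. The exact limit for linear networks is algebraic: it admits the triangular transport map between Gaussians and excludes the optimal one.

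These are results on exact expressivity in real arithmetic, without a stabilizing constant in the constructions. We do not claim that trained networks use them, and Theorem 3 does not preclude approximation. The best depth at polynomial width remains between orders $\log\log\log d$ and $\log d$. We also leave open whether width exactly $d$ suffices, and whether constant depth suffices at unrestricted width.

## Broader Impact

Two models can agree on every input under their source statistics and behave very differently after adaptation. A model intended for adaptive use should therefore be validated in that mode.

# Supplementary Material

## A Exact arithmetic with BN layers

### A.1 Proof sketch

We encode a data-dependent number $s$ as a multiple $su$ of a unit vector. Normalizing a sum of two orthogonal vectors produces $s/\sqrt{s^2+t^2}$. Three such layers can be arranged so that the square roots cancel (Lemma 1). This doubles an angle and yields exact arithmetic (Lemma 2). Lemmas 3 and 4 convert angles and inner products into encoded numbers. We then run Gram–Schmidt, sequentially in §A.3 and in growing blocks in §A.5.

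### A.2 Prerequisites

All vectors and scalars below are functions on $U$, and all conditions on them hold pointwise.

Euclidean norms reduce to the operations of Definition 1. If $F=\sum_i r_i^2>0$, then

$$\sqrt F=\frac{1+F}{\sqrt{2+\sum_i r_i^2+\sum_i(r_i/F)^2}},\tag{2}$$

because the radicand is $(1+F)^2/F$. The denominator is built from $\sqrt2$ by steps $a\mapsto a\sqrt{1+(r/a)^2}$, none of which divides by zero.

A vector is *constructible* if it is a fixed linear combination of units of a network regular on $U$. Since $\nu\circ\nu=\nu$, units can be copied to later layers. Constructions can therefore be composed and run in parallel, and fixed linear combinations cost no layer.

A *star* consists of constructible unit vectors $e,f_1,\dots,f_p$, with $p\ge1$ and $f_j\perp e$ for all $j$. Relative to a star, we use two encodings:

- A scalar $s$ is *available* if $su$ is constructible for every member $u$ of the star.
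- A scalar $r$ is *stored* if $r=s/t$ with $s,t$ available and $t>0$.

Available scalars form a vector space containing the constants. Each member $u$ has an orthogonal partner $u'$ in the star, and

$$\nu(su+tu')+\nu(su-tu')=2H(s,t)\,u,\qquad H(s,t)=\frac{s}{\sqrt{s^2+t^2}}.\tag{3}$$

So if $s,t$ are available and have no common zero, one layer makes $H(s,t)$ available. Each of the next four lemmas uses $O(p)$ new units.

**Lemma 1 (Cancelling the square root).** *Let $r$ be stored. One layer makes $1/\sqrt{1+r^2}$ and $r/\sqrt{1+r^2}$ available. Three layers make $P(r)/(1+r^2)$ available for all polynomials $P$ of degree at most two.*

*Proof.* Write $r=s/t$. The first two functions are $H(t,s)$ and $H(s,t)$.

Call a quadratic *positive* if it has the form $Q(r)=(ar+b)^2+c^2$ with $a\ne0$ and $c>0$. Positive quadratics form an open convex cone. The first layer supplies any required $1/\sqrt Q$, since

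$$H(ct,\,as+bt)=c/\sqrt{Q(r)}.$$

For positive $Q_1,Q_2$, choose a constant $\kappa>0$ such that $Q_2-\kappa Q_1$ is positive. The second layer supplies $\sqrt{Q_1/Q_2}$, since

$$H\Big(\frac1{\sqrt{Q_2-\kappa Q_1}},\frac1{\sqrt{\kappa Q_1}}\Big)=\sqrt{\frac{\kappa Q_1}{Q_2}}.$$

Put $R=1+r^2$, and suppose that $P$ and $R-P$ are positive. The third layer supplies

$$H\Big(\sqrt{\frac P{R-P}},\sqrt{\frac{R+P}P}\Big)=\frac{P}{\sqrt{P^2+(R^2-P^2)}}=\frac PR.$$

Such $P$ fill a neighborhood of $R/2$, so three of them span all polynomials of degree at most two. ∎

In particular, if $\tan(\theta/2)$ is stored, three layers make $\cos\theta$ and $\sin\theta$ available.

**Lemma 2 (Arithmetic).** *If $r,r'$ are stored, then $O(1)$ layers store $r+r'$, $rr'$ and $\sqrt{1+r^2}$, and also $1/r$ if $r$ has no zero.*

*Proof.* With $R=1+r^2$, the last two functions are $1/(1/\sqrt R)$ and $(r/R)/(r^2/R)$, so Lemma 1 applies.

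Write $r=\tan\alpha$ and $r'=\tan\beta$ with $|\alpha|,|\beta|<\pi/2$. Lemma 1 makes their sines and cosines available. Hence

$$\tan\frac{\alpha\pm\beta}2=\frac{\sin\alpha\pm\sin\beta}{\cos\alpha+\cos\beta}$$

are stored, and $\cos(\alpha\pm\beta)$ and $\sin(\alpha\pm\beta)$ become available. Put $D=\cos(\alpha-\beta)+\cos(\alpha+\beta)=2\cos\alpha\cos\beta>0$. Then

$$r+r'=\frac{2\sin(\alpha+\beta)}D,\qquad rr'=\frac{\cos(\alpha-\beta)-\cos(\alpha+\beta)}D.\qquad∎$$

**Lemma 3 (Moving a scalar between directions).** *Let $0<\varphi<\pi$. If $\cos\varphi\,e$ and all $\sin\varphi\,f_j$ are constructible, four layers make $\cos\varphi$ and $\sin\varphi$ available.*

*Proof.* For $a_\pm=\cos\varphi\,e\pm\sin\varphi\,f_j$, one layer computes

$$\nu(a_\pm+e)=\cos\tfrac\varphi2\,e\pm\sin\tfrac\varphi2\,f_j,\qquad \nu(a_\pm-e)=-\sin\tfrac\varphi2\,e\pm\cos\tfrac\varphi2\,f_j.$$

Sums and differences show that $\cos(\varphi/2)>0$ and $\sin(\varphi/2)$ are available. Apply Lemma 1 to $\tan(\varphi/2)$. ∎

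**Lemma 4 (Reading a correlation).** *For constructible unit vectors $u,v$, $O(1)$ layers store $\langle u,v\rangle$.*

*Proof.* First let $b$ be a constructible unit vector and $\rho=\langle e,b\rangle$. Both $2e+b$ and $e+2b$ have squared norm $5+4\rho>0$. Therefore

$$2\nu(2e+b)-\nu(e+2b)=se,\qquad s=3/\sqrt{5+4\rho}.$$

Now $\nu(se\pm f_j)=\cos\varphi\,e\pm\sin\varphi\,f_j$ with $\cot\varphi=s$. Lemma 3 stores $s$, and Lemma 2 stores $\rho=(9/s^2-5)/4$.

Next let $w$ be constructible, at distance $h>0$ from the line $\mathbb Re$. By the first step we can store

$$\gamma(w)=\frac1{1-\langle e,\nu(w)\rangle^2}=\frac{|w|^2}{h^2}.$$

The vectors $w\pm e$ have the same distance $h$ from the line. Thus $\gamma(w+e)+\gamma(w-e)-2\gamma(w)=2/h^2$, and a division stores $|w|^2$.

Finally, the four vectors $3f_1\pm u\pm v$ have inner product at least $1$ with $f_1$, so they avoid $\mathbb Re$. We conclude with

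$$8\langle u,v\rangle=\sum_{\sigma,\tau=\pm1}\sigma\tau\,|3f_1+\sigma u+\tau v|^2.\qquad∎$$

### A.3 Proof of Theorem 1(a)

Let $a,b$ be linearly independent constructible unit vectors. One layer gives the star $e=\nu(a+b)$, $f=\nu(a-b)$. For some $\varphi\in(0,\pi/2)$,

$$\tfrac12(a+b)=\cos\varphi\,e,\qquad \tfrac12(a-b)=\sin\varphi\,f.$$

By Lemma 3, four more layers construct $g=\sin\varphi\,e-\cos\varphi\,f$. This unit vector lies in the span of $a,b$, with $\langle g,a\rangle=0$ and $\langle g,b\rangle=\sin2\varphi>0$. Hence

$$g=\nu\big(b-\langle a,b\rangle a\big).$$

A Gram–Schmidt step thus costs five layers and $O(1)$ units.

The first layer of the network computes $y_j=\nu(x_j)$. In round $i=1,\dots,d-1$, set $q_i=y_i$ and replace every $y_j$ with $j>i$ by $\nu(y_j-\langle q_i,y_j\rangle q_i)$, in parallel. Finish with $q_d=y_d$.

The vectors stay linearly independent for every $\Sigma\in\mathbb S_+$, so the network is regular. The result is the Gram–Schmidt basis of $x_1,\dots,x_d$, which consists of the rows of $C^{-1}$. Only $d$ unit vectors pass between rounds. The width is $O(d)$ and the depth is $1+5(d-1)$. ∎

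### A.4 Proof of Theorem 2 and its corollary

Write $\bar C=C/C_{11}$.

*Necessity.* If $w$ has ruler-and-gauge entries and never vanishes, then by (2) the same holds for

$$C_{11}\nu(w)=w/\|\bar C^\top w\|_2.$$

In the first layer, $w$ is a constant vector. For a later BN input $u$, take $w=C_{11}u$ and use $\nu(u)=\nu(w)$. By induction, $C_{11}$ times any constructible vector has ruler-and-gauge entries.

*Sufficiency.* Use the star $q_1,\dots,q_d$ from §A.3, with $e=q_1$. We have $\langle x_i,q_j\rangle=C_{ij}$. For $i\ge2$, Lemma 4 stores

$$g_{ij}=\langle\nu(x_i),q_j\rangle,\qquad g'_{ij}=\langle\nu(x_1+x_i),q_j\rangle.$$

Both $g_{ii}$ and $g'_{ii}$ are positive, and

$$\frac{g_{ij}}{g_{ii}}=\frac{C_{ij}}{C_{ii}},\qquad \frac{g'_{i1}}{g'_{ii}}-\frac{g_{i1}}{g_{ii}}=\frac{C_{11}}{C_{ii}}.$$

By Lemma 2 we can store all entries of $\bar C$, and then every ruler-and-gauge function.

In particular, we can store $c=\bar C^\top(C_{11}v)$, which satisfies $v=\sum_jc_jq_j$ and $\sum_j c_j^2=1$. Using (2), store

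$$r_j=c_j\Big/\sqrt{1+\textstyle\sum_{i\ne j}c_i^2}.$$

Lemma 1 makes $r_j/\sqrt{1+r_j^2}=c_j/\sqrt2$ available. So $v$ is constructible.

*Corollary.* For $\Sigma=A\Sigma_sA^\top$, row $i$ of $A^{-1}$ has the constant squared norm $(\Sigma_s)_{ii}$. Theorem 2 therefore applies to each row after a constant rescaling. By Cramer's rule, $C_{11}A^{-1}$ has ruler-and-gauge entries exactly when $A/C_{11}$ does. ∎

### A.5 Extension to small depth: proof of Theorem 1(b) and (c)

Orthonormal vectors already found allow more squares to be summed in one layer. We use this to pass from $k$ finished vectors to $k^2$.

Suppose we have $q_1,\dots,q_k$ with $2\le k<d$. For each $j>k$, suppose we also have the normalized residual $y_j$ of $x_j$ orthogonal to them. Section A.3 reaches $k=2$ in constant depth. Use these $d$ vectors as a star with $e=q_1$.

Each member $u$ is orthogonal to $k-1$ of the $q_i$, say $u_2,\dots,u_k$. Let $s_1,\dots,s_k$ be available with $s_1>0$. As in (3), the sum of the two vectors $\nu(s_1u\pm\sum_{i\ge2}s_iu_i)$ makes $s_1/\sqrt{\sum s_i^2}$ available. Hence

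$$\sqrt{s_1^2+\dots+s_k^2}\quad\text{is stored after one layer.}\tag{4}$$

Call $\rho$ *certified* if $|\rho|<1$ and both $\sqrt{1\pm\rho}$ are stored. Put $r=\sqrt{1+\rho}/\sqrt{1-\rho}$. By Lemmas 1 and 2, $O(1)$ layers then make $\sqrt{(1\pm\rho)/2}$ and $\rho=(r^2-1)/(r^2+1)$ available. Constants in $(-1,1)$ and negatives of certified scalars are certified. Each of the following steps takes $O(1)$ layers.

1. *Certifying $\langle y_i,y_j\rangle$ for $i\ne j$.* With $u=\nu(y_i\pm y_j)$, we have $\sqrt{2\pm2\langle y_i,y_j\rangle}=\langle y_i,u\rangle\pm\langle y_j,u\rangle$. Apply Lemmas 4 and 2.

2. *Certifying a product of two certified scalars.* Apply (2) with two terms to
$$2(1\pm\rho\rho')=(1+\rho)(1\pm\rho')+(1-\rho)(1\mp\rho').$$

3. *Certifying a fixed convex combination of $k^{O(1)}$ certified scalars.* For at most $k$ terms, apply (4) to $1\pm\sum a_i\rho_i=\sum a_i(1\pm\rho_i)$. For more terms, use a $k$-ary tree of constant depth.

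4. *Making $\rho^m$ available for certified $\rho$, at a depth independent of $m$.* For a polynomial $P$, let $D(r)=\prod_{j=1}^J(r^2+j^2)$ with $2J>\deg P$. By partial fractions, $P/D$ and $1/D$ are linear combinations of $1/(r^2+j^2)$ and $r/(r^2+j^2)$. Lemma 1, applied to all $r/j$ in parallel, therefore stores $P(r)$. The polynomial $4(r^2+1)^{2m}-(r^2-1)^{2m}$ is positive on $\mathbb R$, so it equals $P_1^2+P_2^2$ for real polynomials $P_1,P_2$. Using (2), store $z=(r^2-1)^m/\sqrt{P_1^2+P_2^2}$. Then $z/\sqrt{1+z^2}=\rho^m/2$ becomes available.

Steps 1–3 use $d^{O(1)}$ units.

Let $k'=\min(k^2,d)$. For $j>k$, let $I_j=\{i:k<i\le k',\ i<j\}$. Project $y_j$ orthogonally to $\{y_i:i\in I_j\}$, and multiply by the positive Gram determinant of that set. By Cramer's rule the result is

$$\sum_{i\in I_j\cup\{j\}}M_{ij}\,y_i,$$

where the $M_{ij}$ are signed minors, of order less than $k^2$, of the Gram matrix of the $y$'s. Once the minors are available, one normalization gives $q_j$ for $j\le k'$ and the new residuals for $j>k'$.

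*Part (b).* A determinant of order $m$ has a circuit of size $m^{O(1)}$ and depth $O(\log m)$ whose gates are binary products and linear combinations of arbitrary fan-in [16]. By steps 1–3, we certify a fixed positive multiple of each gate in turn. At a linear gate, we rescale so that the absolute values of the coefficients sum to one. The stage costs $O(\log k)$ layers and $d^{O(1)}$ units. Summing over $k=2,4,16,\dots$ gives depth $O(\log d)$.

*Part (c).* Each nonconstant minor is a homogeneous polynomial in at most $k^4$ certified scalars $\langle y_i,y_{i'}\rangle/2$. By polarization, it is a linear combination of powers of linear forms. After rescaling, each form is a convex combination of these scalars and their negatives. Steps 3 and 4 make the minor available in $O(1)$ layers. There are $O(\log\log d)$ stages. ∎

## B Limits of exact adaptation

### B.1 Proof of Theorem 3

Suppose such a computation exists. Choose a batch in the open set with nonsingular covariance $O\operatorname{diag}(a_1^2,\dots,a_d^2)O^\top$, where $O$ is orthogonal and all $a_j>0$. Write its points as $\mu+O\operatorname{diag}(a)z^{(i)}$, so the $z^{(i)}$ have mean zero and covariance $I$.

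Let $K_0$ be the field generated by the constants of the computation and the entries of $\mu,O,a$ and the $z^{(i)}$. It is countable. We can therefore choose a symmetric $3\times3$ matrix $G$, arbitrarily close to $\operatorname{diag}(a_1^2,a_2^2,a_3^2)$, whose six entries are algebraically independent over $K_0$. The batch

$$x^{(i)}=\mu+O\big(C(G)\oplus\operatorname{diag}(a_4,\dots,a_d)\big)z^{(i)}$$

lies in the open set. Its covariance is $\Sigma=O\big(G\oplus\operatorname{diag}(a_4^2,\dots,a_d^2)\big)O^\top$.

Let $K=K_0(G)$, and let $E\subset\mathbb C$ be the smallest field containing $K$ that is closed under square roots. The extension $E/K$ is normal, and every element of $E$ has degree a power of two over $K$. The inputs lie in $E$, and hence so do the outputs, since a maximum returns one of its arguments. The centered inputs span $\mathbb R^d$. Thus $\Sigma^{-1/2}$ has entries in $E$, and so does $B=G^{1/2}$.

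Let $\beta$ be an eigenvalue of $B$ with Euclidean unit eigenvector $u$. The symmetric matrix $B'=B-2\beta uu^\top$ also satisfies $B'^2=G$. Both $K_0(B)$ and $K_0(B')$ contain $K$, which has transcendence degree six over $K_0$. So the six entries of each matrix are algebraically independent over $K_0$. The substitution $B\mapsto B'$ is therefore a field isomorphism fixing $K$. By normality, $\operatorname{tr}B'\in E$, and hence

$$\beta=\tfrac12(\operatorname{tr}B-\operatorname{tr}B')\in E.$$

It remains to show that $\beta^2$ has degree three over $K$. It is a root of $\det(tI-G)$. The invertible change of variables $(t,G)\mapsto(t,Y)$ with $Y=tI-G$ turns this polynomial into

$$Y_{11}(Y_{22}Y_{33}-Y_{23}^2)-\big(Y_{12}^2Y_{33}-2Y_{12}Y_{13}Y_{23}+Y_{13}^2Y_{22}\big).$$

This is linear in $Y_{11}$. The coefficient of $Y_{11}$ is irreducible. It does not divide the second bracket, which has degree one in $Y_{22},Y_{23},Y_{33}$. So the polynomial is irreducible over $K_0$. By Gauss's lemma, $\det(tI-G)$ is an irreducible cubic over $K$, contradicting $\beta^2\in E$. ∎

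### B.2 Proof of Theorem 4

Let the network have $S$ units. Whitening gives $\Sigma^{-1}=T^\top T$, and $T$ is a polynomial in the $S$ reciprocal standard deviations. The image of a polynomial map on $\mathbb R^S$ thus contains $\mathbb S_+$, so $S\ge d(d+1)/2$.

For the depth bound, let $\mathrm{IMM}_{p,m}$ be the $(1,1)$ entry of a product $X_1\cdots X_m$ of $p\times p$ matrices of variables. We use the following result of [11]. In characteristic zero and for $m\le(\log p)/100$, every algebraic circuit of product-depth $\Delta$ computing $\mathrm{IMM}_{p,m}$ has size at least $p^{m^{\exp(-O(\Delta))}}$. Here gates have arbitrary fan-in, and product-depth is the largest number of product gates on a path.

Take $p=\lfloor\sqrt d\rfloor$ and $m=\lfloor(\log p)/100\rfloor$, so that $(m+1)p\le d$ for large $d$. Let $M$ have blocks $M_{i-1,i}=X_i$ and $M_{i,i-1}=X_i^\top$ for $1\le i\le m$, and zeros elsewhere. Put $\Sigma=I-M$. Near $X=0$ we have $\Sigma^{-1}=\sum_jM^j$. The first entry of its $(0,m)$ block is $\mathrm{IMM}_{p,m}$ plus terms of higher degree.

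Compute that entry of $T^\top T$ by following the network, with $\nu(v)=v\,(v^\top\Sigma v)^{-1/2}$. Replace each inverse square root by its degree-$m$ Taylor polynomial about the value of its argument at $X=0$. That value is positive by regularity. By induction over layers, the replacement changes only terms of degree above $m$.

The result is a circuit of product-depth $O(L)$, size $(Sd)^{O(1)}$ and degree below $(2m+1)^L$. Interpolation along $X\mapsto\tau X$ extracts its degree-$m$ part as a linear combination of $(2m+1)^L$ copies, without increasing the product-depth.

If $S=d^{O(1)}$ and $L\le\log\log\log d$, this circuit for $\mathrm{IMM}_{p,m}$ has size $p^{O(1)}$. The cited bound then forces $L=\Omega(\log\log m)=\Omega(\log\log\log d)$. ∎

### B.3 Proof of Proposition 5

(i) Under rule (1), the linear part $T$ of the network still depends only on $\Sigma$. Each normalization divides by at least $\sqrt{1-\lambda}\,\sigma_s>0$, so $T$ is bounded and real analytic on the connected set $\mathbb S_+$. If $T\Sigma T^\top=I$ held on an open subset, it would hold everywhere. Letting $\Sigma\to0$ gives a contradiction.

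(ii) Standardize a channel $z$ by its source statistics, and let $a$ and $v$ be its resulting target mean and variance. Rule (1) maps $z$ to $(z-\lambda a)/\sqrt{1-\lambda+\lambda v}$. This multiplies both $a/\sqrt v$ and $1/v-1$ by $1-\lambda$. All later copies of the layer have source statistics $(0,1)$. With $\eta=(1-\lambda)^m$, the output after $m$ copies is therefore

$$\frac{\mathrm{BN}(z)+\eta\,a/\sqrt v}{\sqrt{1+\eta\,(1/v-1)}}.$$

At $\eta=0$ this equals $\mathrm{BN}(z)$. By regularity, the output of the whole network is smooth in $(\eta,x,\mu,\Sigma)$ near $\eta=0$. Its error is thus $O(\eta)$ on compact sets. ∎
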